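\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of a Comparison Theorem for Splittings of Invertible M-matrices in (block) Hessenberg Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gemignani and Poloni proved that, for an invertible M-matrix in (block) lower Hessenberg form, the iteration matrices of the Gauss--Seidel, staircase and anti-Gauss--Seidel methods satisfy $\rho(P_{GS})\geq\rho(P_S)\geq\rho(P_{AGS})$. We give a short proof in which each inequality comes from rescaling an eigenvector once, by the same rule in both cases. The proof needs no intermediate splittings, determinants, Perron--Frobenius theory or earlier comparison theorems. The same argument recovers their result that, for these matrices, no regular splitting solvable by (block) substitution has a smaller spectral radius than anti-Gauss--Seidel.
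\end{abstract}

\section{Introduction}

Linear systems $Ax=b$ with an M-matrix in block Hessenberg form arise from Markov chains and from discretized differential equations \cite{BP,VargaBook}. A splitting $A=M-N$, with $M$ invertible, leads to the iteration
\[
x^{(\ell+1)}=Px^{(\ell)}+M^{-1}b,\qquad P=M^{-1}N,
\]
whose asymptotic speed is measured by the spectral radius $\rho(P)$. The Gauss--Seidel (GS) and anti-Gauss--Seidel (AGS) methods take for $M$ the lower and the upper triangular part of $A$. The staircase method of Lu \cite{Lu} takes a matrix $M$ for which a system can be solved in two parallel steps; see also \cite{AM} for the block tridiagonal case.

Gemignani and Poloni \cite[Theorem~3.1 and Remark~3.1]{GP} showed that
\begin{equation}\label{eq:main}
\rho(P_{GS})\geq\rho(P_S)\geq\rho(P_{AGS})
\end{equation}
whenever $A$ is an invertible M-matrix in (block) lower Hessenberg form. Their proof has three ingredients. A determinant identity shows that two off-diagonal blocks can be exchanged between $M$ and $N$ without changing the spectrum of $P$. Varga's comparison theorem \cite{VargaBook}, whose standard proof rests on Perron--Frobenius theory, allows a splitting to be brought to the form that this identity requires. These two steps are then repeated $n-1$ times, where $n$ is the number of block rows, while the pattern of each intermediate splitting is tracked. A second proof \cite[Section~6]{GP} counts transitions in the walks of a Markov chain, and gives only $\rho(P_{GS})\geq\rho(P_{AGS})$. We know of no other proof of \eqref{eq:main}.

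In this paper we pass from one method to the next directly. We take an eigenvector of the faster method, with eigenvalue $\lambda\neq0$, and multiply the moduli of its components by
\[
1,\ |\lambda|,\ |\lambda|,\ |\lambda|^2,\ |\lambda|^2,\dots
\qquad\text{or}\qquad
1,\ 1,\ |\lambda|,\ |\lambda|,\ |\lambda|^2,\dots
\]
The resulting vector $y$ satisfies $Py\geq|\lambda|y$ for the slower method, and this forces $\rho(P)\geq|\lambda|$. One comparison of integer exponents covers both inequalities, both kinds of staircase and all block sizes. The only spectral fact needed is that $X^k\to0$ if and only if $\rho(X)<1$.

The tools are classical. Scaling by powers of an eigenvalue goes back to Young's theory of consistent orderings \cite{Young}, and Varga \cite{Varga59} built on that theory, using nonnegativity, to compare different orderings. Closest to our argument is the determinant identity of \cite[Lemma~2.1]{GP}, which is proved by a similarity of the form $\diag(I,tI)$; our scalings are products of such matrices. Taking moduli in an eigenvalue equation is the textbook way to prove convergence under diagonal dominance. What we add is the use of the whole scaling at once, in an entrywise inequality rather than an identity. The scaled matrix then need not come from any splitting, which is why both the chain of intermediate splittings and the appeal to Varga's theorem disappear.

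Sections~\ref{sec:prelim} and~\ref{sec:main} contain the complete proof of \eqref{eq:main}. Section~\ref{sec:subst} applies the same argument to substitution splittings.

\section{Preliminaries}\label{sec:prelim}

Inequalities and absolute values are taken entrywise. An \emph{invertible M-matrix} is a real matrix $A=sI-B$ with $B\geq0$ and $s>\rho(B)$. Its off-diagonal entries are nonpositive, and $A^{-1}=\sum_{k\geq0}s^{-k-1}B^k\geq0$.

As in \cite{GP}, we call $A=M-N$ a \emph{regular splitting} if $M$ is an invertible M-matrix and $N\geq0$; then $P=M^{-1}N\geq0$. We get such a splitting whenever $M$ is obtained from the invertible M-matrix $A$ by setting some off-diagonal entries to zero. Indeed, in that case $N\geq0$ and $M=sI-C$ with $0\leq C\leq B$, so that $0\leq(C/s)^k\leq(B/s)^k\to0$.

\begin{lemma}\label{lem}
Let $A=M-N=M'-N'$ be regular splittings of an invertible M-matrix, with iteration matrices $P$ and $P'$. Suppose that for every $t>1$ there is a diagonal matrix $D$, with positive diagonal entries, such that
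\begin{equation}\label{eq:scaled}
D(M-tN)D^{-1}\leq M'-tN'.
\end{equation}
Then $\rho(P)\geq\rho(P')$.
\end{lemma}

\begin{proof}
Let $\lambda\neq0$ be an eigenvalue of $P'$, with eigenvector $x$, and put $t=1/|\lambda|$. Since $M'$ has nonpositive off-diagonal entries and $N'\geq0$, the triangle inequality gives
\[
M'|x|\leq|M'x|=t\,|N'x|\leq tN'|x|.
\]
If $t\leq1$, then $A|x|\leq0$, and $A^{-1}\geq0$ gives the contradiction $x=0$. So $t>1$, and by \eqref{eq:scaled} the nonzero vector $y=D^{-1}|x|\geq0$ satisfies
\[
(M-tN)y\leq D^{-1}(M'-tN')|x|\leq0.
\]
Multiplying by $M^{-1}\geq0$ we get $y\leq tPy$, and hence $y\leq(tP)^ky$ for all $k$. Thus $(tP)^k$ does not tend to zero, which means that $\rho(P)\geq1/t=|\lambda|$.
\end{proof}

\begin{remark}
Since $M-tN=A-(t-1)N$, condition \eqref{eq:scaled} with $D=I$ reads $N\geq N'$. Varga's comparison theorem, for the splittings considered here, is therefore the unscaled case of the lemma.
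\end{remark}

\section{Comparing the GS, staircase and AGS splittings}\label{sec:main}

Let $A=(A_{ij})_{i,j=1}^n$ be partitioned into blocks, with square diagonal blocks of arbitrary sizes; blocks of size $1$ give the scalar case. The matrix is \emph{block lower Hessenberg} if $A_{ij}=0$ for $j>i+1$. Each of the three methods forms $M$ by keeping the blocks of $A$ in certain positions $(i,j)$ and setting the others to zero:
\begin{itemize}
\item $M_{GS}$ keeps the positions with $j\leq i$;
\item $M_S$ keeps the diagonal, and also the positions $(i,i\pm1)$ either for all even $i$ (stair of the first order) or for all odd $i$ (stair of the second order);
\item $M_{AGS}$ keeps the positions with $j\geq i$.
\end{itemize}
If $A$ is an invertible M-matrix, these splittings are regular by Section~\ref{sec:prelim}. Their iteration matrices are denoted by $P_{GS}$, $P_S$ and $P_{AGS}$.

\begin{theorem}[Gemignani and Poloni]\label{thm:main}
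Let $A$ be an invertible M-matrix in (block) lower Hessenberg form. Then, for the stair of either order,
\[
\rho(P_{GS})\geq\rho(P_S)\geq\rho(P_{AGS}).
\]
\end{theorem}

\begin{proof}
For each of the three splittings, put $e_{ij}=0$ if $M$ keeps position $(i,j)$ and $e_{ij}=1$ otherwise, so that $M-tN$ has blocks $t^{e_{ij}}A_{ij}$. In all three cases $e_{kk}=0$ and
\begin{equation}\label{eq:pair}
e_{k+1,k}=1-e_{k,k+1}.
\end{equation}
The sequence $e_{12},e_{23},\dots$ consists of ones for GS, alternates between $0$ and $1$ for the staircase, and consists of zeros for AGS.

Let $e$ and $e'$ belong to GS and the staircase, or to the staircase and AGS, respectively. Define
\[
d_1=0,\qquad d_{k+1}-d_k=e_{k,k+1}-e'_{k,k+1}.
\]
In both cases these increments alternate between $0$ and $1$. For $t>1$, take $D=\diag(t^{d_1}I,\dots,t^{d_n}I)$, partitioned like $A$. Then \eqref{eq:scaled} reads $t^{d_i-d_j+e_{ij}}A_{ij}\leq t^{e'_{ij}}A_{ij}$. This is trivial for $j=i$ and for $j>i+1$. In the other positions $A_{ij}\leq0$, so it suffices that
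\begin{equation}\label{eq:exp}
d_i-d_j\geq e'_{ij}-e_{ij}.
\end{equation}
For $j=i\pm1$ this is an equality, by the definition of $d$ and \eqref{eq:pair}. For $j\leq i-2$, the left side is a sum of at least two consecutive increments, so it is at least $1$, while the right side is at most $1$. Lemma~\ref{lem} now gives both inequalities.
\end{proof}

As an illustration, take $n=5$ and compare GS with the stair of the second order. Then $d=(0,1,1,2,2)$, and the exponents of $t$ are
\[
\underbrace{\begin{bmatrix}
0&1\\ 0&0&1\\ 0&0&0&1\\ 0&0&0&0&1\\ 0&0&0&0&0
\end{bmatrix}}_{\text{GS}}
\ \xrightarrow{\ +\,d_i-d_j\ }\
\begin{bmatrix}
0&0\\ 1&0&1\\ 1&0&0&0\\ 2&1&1&0&1\\ 2&1&1&0&0
\end{bmatrix}
\ \geq\
\underbrace{\begin{bmatrix}
0&0\\ 1&0&1\\ 1&0&0&0\\ 1&1&1&0&1\\ 1&1&1&0&0
\end{bmatrix}}_{\text{staircase}}.
\]

\begin{remark}
When GS is compared with the staircase, \eqref{eq:exp} is an equality for $j=i-2$ as well. Suppose that, in addition to the hypotheses of the theorem, $A_{ij}=0$ for $j<i-2$. Then \eqref{eq:scaled} is an equality, so the lemma also applies with the two splittings interchanged and $D^{-1}$ in place of $D$. Hence $\rho(P_{GS})=\rho(P_S)$ for such matrices.
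\end{remark}

\begin{remark}
Reversing the order of the blocks interchanges GS and AGS, and sends stairs to stairs. For an invertible M-matrix in (block) upper Hessenberg form, the inequalities therefore hold in the opposite direction.
\end{remark}

\section{Comparing AGS with other substitution splittings}\label{sec:subst}

Following \cite{GP}, we say that $M$ is a \emph{(block) substitution matrix} if the indices $1,\dots,n$ can be listed in such a way that $M_{ij}=0$ whenever $j$ is listed after $i$. A different choice of $d$ proves \cite[Theorem~4.1]{GP}, again without induction.

\begin{theorem}[Gemignani and Poloni]\label{thm:subst}
Let $A$ be an invertible M-matrix in (block) lower Hessenberg form, and let $A=M-N$ be a regular splitting in which $M$ is a (block) substitution matrix for the same partition. Then $\rho(M^{-1}N)\geq\rho(P_{AGS})$.
\end{theorem}

\begin{proof}
Let $t>1$ and $H=M-tN$. Then $H\leq A$, and $H_{ij}=tA_{ij}$ whenever $j$ is listed after $i$. Put $d_1=0$, and let $d_{k+1}-d_k$ be $1$ if $k+1$ is listed after $k$, and $0$ otherwise. By Lemma~\ref{lem}, with $D=\diag(t^{d_1}I,\dots,t^{d_n}I)$, it suffices to show that
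\[
t^{d_i-d_j}H_{ij}\leq
\begin{cases}
A_{ij}, & j\geq i,\\
tA_{ij}, & j<i.
\end{cases}
\]
For $j>i+1$ we have $H_{ij}\leq A_{ij}=0$. For $j\in\{i,i+1\}$, either $d_j=d_i$ and we use $H\leq A$, or $d_j=d_i+1$ and $H_{ij}=tA_{ij}$.

Now let $j<i$. If $d_i>d_j$, the claim follows from $H_{ij}\leq A_{ij}\leq0$. If $d_i=d_j$, then each of $j,j+1,\dots,i-1$ is listed after its successor. So $j$ is listed after $i$, and $H_{ij}=tA_{ij}$.
\end{proof}

\section{Conclusions}

For an invertible M-matrix in (block) lower Hessenberg form, the GS, staircase and AGS splittings are in general not comparable entry by entry, as stressed in \cite{GP}. For every $t>1$, however, the corresponding matrices $M-tN$ become comparable after a diagonal similarity. Together with the triangle inequality, this is enough to order the three spectral radii.

\begin{thebibliography}{9}

\bibitem{AM}
Amodio, P., Mazzia, F.: A parallel Gauss--Seidel method for block tridiagonal linear systems. SIAM J. Sci. Comput. \textbf{16}(6), 1451--1461 (1995)

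\bibitem{BP}
Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)

\bibitem{GP}
Gemignani, L., Poloni, F.: Comparison theorems for splittings of M-matrices in (block) Hessenberg form. arXiv:2106.10492 (2021)

\bibitem{Lu}
Lu, H.: Stair matrices and their generalizations with applications to iterative methods I: A generalization of the successive overrelaxation method. SIAM J. Numer. Anal. \textbf{37}(1), 1--17 (1999)

\bibitem{Varga59}
Varga, R.S.: Orderings of the successive overrelaxation scheme. Pacific J. Math. \textbf{9}(3), 925--939 (1959)

\bibitem{VargaBook}
Varga, R.S.: Matrix Iterative Analysis, 2nd edn. Springer, Berlin (2000)

\bibitem{Young}
Young, D.: Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. \textbf{76}, 92--111 (1954)

\end{thebibliography}

\end{document}
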